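# A Sharp Speed Limit for Incremental Feedforward Networks With Random Gaussian Hidden Nodes and Frozen Output Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—An incremental network with random hidden nodes gives each new node an output weight and never revises it. The usual convergence rates for such networks are polynomial and depend on a particular formula for that weight. This paper determines how fast the $L^2$ error can decrease under any rule that does not see future nodes. Consider Gaussian radial basis function (RBF) nodes in dimension $d$ whose centers and impact factors have a bounded joint density with bounded support, and let $\phi(n)\ge 2\log n$ be nondecreasing. If $\sum_n\phi(n)\,n^{-1-1/(d+2)}$ diverges, then for every rule and every nonzero target the error is $O(e^{-\phi(n)})$ with probability zero. If the series converges and the density is bounded below on some open set, this rate is attained with probability one for a dense class of targets, by an explicit rule that uses the density and the exact residual. Additive nodes behave differently. For sigmoid or sine nodes sampled uniformly from a box and $d\ge2$, the errors are almost surely not summable for any rule and any nonzero target, while every root mean square rate $n^{-\alpha}$ with $\alpha<1$ is attainable for mixtures of nodes.**

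***Index Terms*—Convergence rate, feedforward network, heat equation, incremental extreme learning machine, lower bound, radial basis function, random hidden nodes.**

## I. Introduction

Random hidden nodes make a single-hidden-layer feedforward network (SLFN) easy to train, since only its output weights remain to be found. The simplest way to find them is one at a time. After $n$ steps, the network and its residual for a target $f$ are

$$f_n=\sum_{i=1}^n\beta_ig_i,\qquad e_n=f-f_n, \tag{1}$$

and $\beta_1,\dots,\beta_n$ are frozen. Two kinds of nodes are in common use, additive nodes and Gaussian RBF nodes:

$$g_i(x)=g(a_i\cdot x+b_i),\qquad\qquad g_i(x)=\exp(-\gamma_i|x-a_i|^2). \tag{2}$$

In the second case $a_i\in\mathbf R^d$ is the center and $\gamma_i>0$ is the impact factor. Huang, Chen, and Siew [1] gave a universal approximation theorem for both kinds, with the weights

$$\beta_n=\langle e_{n-1},g_n\rangle/\|g_n\|^2. \tag{3}$$

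Their method, the incremental extreme learning machine (I-ELM), came without a rate. Formula (3) is the best choice for the current step, but it need not be the best choice for the steps that follow. One may therefore ask how much faster a network of the form (1) can converge.

Barron [2] obtained squared error $O(1/n)$ for mixtures of nodes by tuning each new node and rescaling the old weights. Huang and Chen studied random nodes with rescaling [3] and with selection among several candidates [4]. Griebel and Oswald [5] proved mean square error $O(1/n)$ for random nodes with rescaling. Rule (3) itself is a randomized Kaczmarz iteration [6] in a Hilbert space. Berthier, Bach, and Gaillard [7] found nearly matching bounds for it. Their upper bound is $\mathbb E\|e_n\|^2=O(n^{-\alpha})$, under hypotheses that force $\alpha<1$ in infinite dimension. Varre, Pillaud-Vivien, and Flammarion [8] treated the last iterate in a weaker norm.

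The lower bounds of [7], like those of Klusowski and Siegel [9] for tuned nodes, concern one prescribed rule. Those of Yehudai and Shamir [10] allow arbitrary weights but concern particular targets in high dimension. None of these results says what can be achieved when both the rule and the target are as favorable as possible.

This paper answers that question for Gaussian nodes with bounded random parameters. Under the conditions stated in the abstract, the rate $e^{-\phi(n)}$ is attainable for some nonzero target if and only if

$$\sum_{n\ge1}\frac{\phi(n)}{n^{1+q}}<\infty,\qquad q=\frac1{d+2}. \tag{4}$$

Thus $\exp(-n^q/\log^{1+\epsilon}n)$ is attainable for every $\epsilon>0$, and $\exp(-n^q/\log n)$ is not. The sampling distribution in the experiments of [1] is covered.

Fast convergence is possible because of a feature of [1]: the impact factor is random as well as the center. After a change of variables, a Gaussian node solves the heat equation in its parameters. It is therefore an average of nearby nodes, and later nodes can cancel its frozen contribution. Each round of cancellation pushes the parameters in use slightly outward. The series (4) measures the total displacement, which must be finite.

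The closest result in spirit belongs to complex analysis. Wolff [11] used the mean value property to build nontrivial series $\sum A_k/(z-z_k)$, with bounded poles, that vanish near infinity. Sibilev [12] showed that their coefficients can have a given decreasing majorant $\epsilon_k$ exactly when $\sum k^{-2}\log(1/\epsilon_k)<\infty$. There the poles and coefficients are chosen together. Here the nodes are random and each weight must be chosen before the next node appears. We do not use these two theorems.

Section II proves the criterion (4), and Section III states the resulting algorithm. Section IV compares it with rule (3) and with additive nodes. Section V concludes.

## II. Attainable Convergence Rates of SLFNs With Random Gaussian Nodes

Let $X\subset\mathbf R^d$ be compact with nonempty interior. We write $\|\cdot\|$ for the norm of $L^2(X)$, $\|\cdot\|_\infty$ for the uniform norm on $X$, and $|\cdot|$ for Euclidean norms. Node parameters are independent and identically distributed. Positive constants $c,C$ may change from line to line.

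*Definition II.1:* An *incremental rule* chooses $\beta_n$ as a measurable function of the first $n$ nodes and of auxiliary randomness independent of all nodes. It may depend in any way on the target and on the sampling distribution.

*Definition II.2:* Gaussian nodes are *boundedly sampled* if $(a_n,\gamma_n)$ has a bounded density that vanishes outside a bounded subset of $\mathbf R^d\times(0,\infty)$. Suppose that this density is also bounded below by a positive constant on a nonempty open set $U$. Then $\mathcal M(U)$ is the class of functions $\int\exp(-\gamma|x-a|^2)\,d\mu(a,\gamma)$, where $\mu$ is a finite signed measure with compact support in $U$.

Put $w=(u,t)=(2\gamma a,-\gamma)$ and

$$h_w(x)=\exp(u\cdot x+t\,x\cdot x),\qquad\text{so that}\qquad \partial_th_w=\Delta_uh_w. \tag{5}$$

The dot product is bilinear, so $h_w$ is entire in $x\in\mathbf C^d$. We have $\beta_ng_n=c_nh_{w_n}$ with $c_n=\beta_n\exp(-\gamma_n|a_n|^2)$. We also write $w=(s,\vartheta)$, where $s=u_1$ and $\vartheta=(u_2,\dots,u_d,t)$.

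For boundedly sampled nodes, all $w_n$ lie in a cube $[-B,B]^{d+1}$. The density $p$ of $w_n$ is the original density divided by $(2\gamma)^d$. Hence $p$ is bounded on $\{|s|\ge s_*\}$ for every $s_*>0$. When $U$ is given, $p\ge p_0>0$ on the image $\mathcal O$ of $U$.

*Remark 1:* The closure of $\mathcal M(U)$ in $C(X)$ contains $\partial_u^\alpha h_w=x^\alpha h_w$ for $w\in\mathcal O$ and all multi-indices $\alpha$. By the Weierstrass theorem, $\mathcal M(U)$ is dense in $C(X)$. For the uniform sampling of [1], one may take $U=(-1,1)^d\times(0,0.5)$.

### A. Necessary Lemmas

The first two lemmas serve the lower bound, and the last two serve the construction. For nonzero complex vectors, define $\angle(Y,G)\in[0,\pi/2]$ by $\cos\angle(Y,G)=|\langle Y,G\rangle|/(|Y||G|)$. This angle satisfies the triangle inequality, and for every scalar $\lambda$,

$$|Y-\lambda G|\ge\max\{|Y|,|\lambda G|\}\,\sin\angle(Y,G). \tag{6}$$

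Let $\mathbb T=(\mathbf R/2B\mathbf Z)^d$ carry its normalized measure $\operatorname{mes}$. Kneser's theorem [13] states that $\operatorname{mes}(E+E')\ge\min\{1,\operatorname{mes}E+\operatorname{mes}E'\}$ for nonempty compact $E,E'\subset\mathbb T$. Applying it to level sets, as we do next, is a device of Halász [14].

*Lemma II.1:* Let $\Lambda\subset(\pi/B)\mathbf Z^d$ be finite and let $G(\vartheta)=(G_\nu e^{i\nu\cdot\vartheta})_{\nu\in\Lambda}$ be nonzero. Suppose that $m_\nu=|G_\nu|^2/|G|^2\le1/2$ for all $\nu$. For nonzero $Y\in\mathbf C^\Lambda$, put $\theta(\vartheta)=\angle(Y,G(\vartheta))$. Then, with an absolute constant $C$,

$$\int_{\mathbb T}(\sin\theta)^{-1/2}\le1+CI,\qquad I=\sum_\nu m_\nu\frac{|Y_\nu|^2}{|Y|^2}. \tag{7}$$

*Proof:* Parseval's identity gives $\int\cos^2\theta=I$. Let $\mathcal B_r=\{\vartheta:\angle(G(\vartheta),G(0))\le r\}$. The angle between $G(\vartheta)$ and $G(\vartheta')$ depends only on $\vartheta-\vartheta'$, so $\mathcal B_r+\mathcal B_{r'}\subset\mathcal B_{r+r'}$. Parseval's identity with $Y=G(0)$ gives $\operatorname{mes}\mathcal B_{\pi/6}\le\frac43\sum m_\nu^2\le\frac23$.

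Let $0<r\le\pi/12$. Applying Kneser's theorem to $\lfloor\pi/(12r)\rfloor\ge1/(8r)$ copies of $\mathcal B_{2r}$ yields $\operatorname{mes}\mathcal B_{2r}\le8r\operatorname{mes}\mathcal B_{\pi/6}$. If $\theta(\vartheta_0)\le r$ for some $\vartheta_0$, then $\{\theta\le r\}\subset\vartheta_0+\mathcal B_{2r}$. In that case also $\theta\le\pi/4$ on $\vartheta_0+\mathcal B_{\pi/6}$, so $\operatorname{mes}\mathcal B_{\pi/6}\le2I$. Thus in every case

$$\operatorname{mes}\{\theta\le r\}\le16rI.$$

Summing over dyadic $r$, the integral of $(\sin\theta)^{-1/2}$ over $\{\theta\le\pi/12\}$ is at most $CI$. On the complement, $(\sin\theta)^{-1/2}\le1+C\cos^2\theta$. ∎

Write $\tau_n=\sum_{j>n}|c_j|$. The next lemma says that a sizable weight must be compensated either by late nodes or by nodes with larger $s$.

*Lemma II.2:* Let the nodes be boundedly sampled, let $f$ be entire, and fix an incremental rule and $s_*>0$. The following holds for every sufficiently large constant $A$. Let $T\ge1$, $L\ge AT$, $\delta=6T/L$, $\sigma\ge s_*+\delta$, and $n=\lfloor(L/A)^{d+2}\rfloor$. Outside an event of probability at most $e^{-T/4}$, if $\tau_0<\infty$ and $f=\sum_jc_jh_{w_j}$ in $L^2(X)$, then

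$$e^{-T}|c_k|\le e^{18T}\tau_n+e^{-6T}\tau_0+Z,\qquad Z=\sum_{j:\,s_j>\sigma+\delta}|c_j|e^{3L(s_j-\sigma)}, \tag{8}$$

for all $k\le n$ with $\sigma\le s_k\le\sigma+\delta$.

*Proof:* Constants depend only on $d$, $B$, $p$, and $s_*$.

a) We first choose complex test points. Let $\Lambda$ consist of the pairs $\nu=(\eta,\omega)\in(\pi/B)(\mathbf Z^{d-1}\times\mathbf Z)$ such that $|\eta|\le L$ and

$$\omega=2\kappa\sqrt{\kappa^2-|\eta|^2}\quad\text{for some }\kappa=\kappa_\nu\in[L,3L].$$

For $d=1$, omit $\eta$. The right side increases in $\kappa$ with derivative at least $2L$. So $\kappa_\nu$ is unique, and for large $A$ every unit subinterval of $[L,3L]$ contains $\kappa_\nu$ for at least $cL^d$ indices $\nu$. The points

$$z_\nu=\Big(\kappa_\nu+i\sqrt{\kappa_\nu^2-|\eta|^2},\ i\eta\Big)\in\mathbf C^d$$

satisfy $z_\nu\cdot z_\nu=i\omega$. Hence $h_w(z_\nu)=e^{z_{\nu,1}s}e^{i\nu\cdot\vartheta}$.

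b) Put $V=L/(2\delta)=L^2/(12T)$, so that $1\le\sqrt V\le L/2$. Define

$$\ell_\nu=\exp\Big(-\frac{(\kappa_\nu-2L)^2}{2V}-\kappa_\nu\sigma\Big),\qquad G(w)=\big(\ell_\nu h_w(z_\nu)\big)_{\nu\in\Lambda}.$$

With $y=s-\sigma$, completing the square gives

$$|G_\nu(w)|^2=e^{4Ly+Vy^2}\exp\big(-(\kappa_\nu-2L-Vy)^2/V\big).$$

For $|y|\le\delta$, the interval of radius $\sqrt V$ about $2L+Vy$ lies in $[L,3L]$. By a), the shares $m_\nu(y)=|G_\nu(w)|^2/|G(w)|^2$ then obey

$$m_\nu(y)\le\frac{C}{L^d\sqrt V}\exp\big(-(\kappa_\nu-2L-Vy)^2/V\big).$$

Consequently $m_\nu(y)\le1/2$ for large $A$, and

$$\int_{-\delta}^{\delta}m_\nu(y)\,dy\le\frac C{L^dV}\le\frac{CT}{L^{d+2}}. \tag{9}$$

c) Call node $j$ *active* if $|s_j-\sigma|\le\delta$. Start from the deterministic vector $Y_0=(\ell_\nu f(z_\nu))_\nu$. Set $Y_j=Y_{j-1}-c_jG(w_j)$ if $j$ is active, and $Y_j=Y_{j-1}$ otherwise. Let $\theta_j=\angle(Y_{j-1},G(w_j))$ if $j$ is active and $Y_{j-1}\ne0$, and let $\theta_j=\pi/2$ otherwise.

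The vector $Y_{j-1}$ is determined before $w_j$ is drawn, and $p$ is bounded on the active strip. Apply Lemma II.1 for each fixed $s$ to the nonnegative function $(\sin\theta_j)^{-1/2}-1$, and integrate in $s$ using (9). This gives

$$\mathbb E\big[(\sin\theta_j)^{-1/2}\mid\text{past}\big]\le1+CT/L^{d+2}.$$

Therefore $\mathbb E\prod_{j\le n}(\sin\theta_j)^{-1/2}\le\exp(CT/A^{d+2})\le e^{T/4}$ for large $A$. By Markov's inequality, $\prod_{j\le n}\sin\theta_j\ge e^{-T}$ outside an event of probability at most $e^{-T/4}$. Repeated use of (6) then gives

$$|Y_n|\ge e^{-T}|c_k|\,|G(w_k)|\quad\text{for every active }k\le n. \tag{10}$$

d) Suppose that $\tau_0<\infty$ and $f=\sum c_jh_{w_j}$ in $L^2(X)$. Both sides are entire, so they agree at the points $z_\nu$. Thus $Y_n$ is the sum of $c_jG(w_j)$ over the active $j>n$ and all inactive $j$.

The norm $|G(w)|$ is a function $\Gamma(y)$ of $y$ alone. Since $L\le\kappa_\nu\le3L$, we have $\Gamma(y)\le e^{Ly}\Gamma(0)$ for $y\le0$, and $\Gamma(0)\le\Gamma(y)\le e^{3Ly}\Gamma(0)$ for $y\ge0$. As $L\delta=6T$, the right side of (8) bounds $|Y_n|/\Gamma(0)$. Now (10) proves (8). ∎

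The next estimate gains a factor $(\kappa r)^{-2}$ over the ordinary interior estimate. The gain comes from a characteristic set of codimension two, as in the work of Agmon and Hörmander [15].

*Lemma II.3:* Let $r>0$, $\xi\in\mathbf R^d$, $\kappa=\max\{|\xi|,1/r\}$, and $Q=\{|u|\le r,\ |t|\le r/\kappa\}$. Every smooth real solution of $\partial_tF=\Delta_uF$ on $\mathbf R^{d+1}$ satisfies

$$F(0)^2\le C_d\,\kappa^dr^{-2}\int_QF^2e^{-2\xi\cdot u}\,du\,dt. \tag{11}$$

*Proof:* Rescaling $u$ by $\kappa$ and $t$ by $\kappa^2$ reduces the claim to $\kappa=1$. Then $r\ge1$, $|\xi|\le1$, and $Q=Q_r=\{|u|\le r,|t|\le r\}$. Put $v=e^{-\xi\cdot u}F$. The interior derivative estimates for the heat equation [16, Sec. 2.3] give

$$|\partial^\alpha v(w)|^2\le C_\alpha\int_{w+Q_{1/2}}v^2 .$$

This settles the case $r=1$. Integrating in $w$ also gives $\|\partial^\alpha v\|_{L^2(Q_{r/2})}\le C_\alpha\|v\|_{L^2(Q_r)}$.

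If $r>1$, then $|\xi|=1$, and $P=\partial_t-\Delta-2\xi\cdot\nabla-1$ annihilates $v$ and all its derivatives. Fix a smooth $\chi$ supported in $Q_{1/2}$ with $\chi(0)=1$, and let $v_1=\chi(\cdot/r)v$. By the product rule, each application of $P$ places at least one more derivative on the cutoff. With $m=d+2$, it follows that

$$\|v_1\|_{L^2}^2+r^{2m}\|P^mv_1\|_{L^2}^2\le C\|v\|_{L^2(Q_r)}^2. \tag{12}$$

The symbol of $P$ is $\hat P(k,\omega)=|k|^2-1+i(\omega-2\xi\cdot k)$. The set $\{|\hat P|\le y\}$ has volume at most $Cy^2(1+y)^d$. Splitting at the levels $y=2^j/r$, $j\ge0$, gives

$$\int\big(1+r^{2m}|\hat P|^{2m}\big)^{-1}dk\,d\omega\le Cr^{-2}.$$

Fourier inversion, the Cauchy–Schwarz inequality, and (12) now yield $v_1(0)^2\le Cr^{-2}\|v\|^2_{L^2(Q_r)}$. ∎

For compact $K\subset\mathbf R^{d+1}$, let $K^\delta$ be its closed $\delta$-neighborhood. Let $[v]_K$ be the least total variation of a signed measure $\mu$ on $K$ with $v=\int h_w\,d\mu(w)$ on $X$. Note that $\|v\|_\infty\le C[v]_K$ uniformly for $K\subset\mathcal O$.

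*Lemma II.4:* There is a constant $A_0=A_0(d,p_0)$ with the following property. Let $n\ge1$, $T\ge1$, and $\delta=A_0Tn^{-q}\le1$. Let $K$ be compact with $K'=K^{2\delta}\subset\mathcal O$. Then there is an incremental rule for $n$ nodes such that, whenever $[e_0]_K<\infty$,

$$\mathbb E\,[e_k]_{K'}^2\le n\,e^{-2Tk/n}\,[e_0]_K^2,\qquad 1\le k\le n. \tag{13}$$

*Proof:* a) By mollification, choose a smooth $\chi$ with values in $[0,1]$, equal to one on $K$ and zero outside $K^\delta$, such that $|\nabla\chi|\le C_d/\delta$ and $|\nabla^2\chi|\le C_d/\delta^2$. For $0\le k\le n$, put $\psi_k=-(1-k/n)T\chi$ and

$$\|v\|_k^2=\min\Big\{\int_{K'}\rho^2e^{2\psi_k}dw:\ v=\int_{K'}\rho(w)h_w\,dw\ \text{on }X\Big\}. \tag{14}$$

These are equivalent Hilbert norms on a quotient of $L^2(K')$.

b) We show that single nodes have finite norm. Fix $w_0=(u_0,t_0)\in K^\delta$. Apply Lemma II.3 around $w_0$, with $r=\delta/(2\sqrt T)$ and $\xi=\nabla_u\psi_k(w_0)$. Then $\kappa\le CT/\delta$ and $r/\kappa\le r^2\le r$, so $w_0+Q\subset K'$. On $w_0+Q$, Taylor's formula gives

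$$|\psi_k(w)-\psi_k(w_0)-\xi\cdot(u-u_0)|\le CTr^2/\delta+CTr^2/\delta^2\le C.$$

By (5), every linear combination $F$ of the functions $w\mapsto h_w(x)$, $x\in X$, therefore satisfies

$$F(w_0)^2\le De^{2\psi_k(w_0)}\int_{K'}F^2e^{-2\psi_k}dw,\qquad D=\frac{C_1T^{d+1}}{\delta^{d+2}}=\frac{C_1n}{A_0^{d+2}T},$$

where $C_1=C_1(d)\ge1$. The Riesz theorem represents $F\mapsto F(w_0)$ by a density $\rho$ on $K'$, and so

$$\|h_{w_0}\|_k^2\le De^{2\psi_k(w_0)},\qquad w_0\in K^\delta. \tag{15}$$

The map $w\mapsto h_w$ from $K^\delta$ into this separable Hilbert space is bounded. It is weakly continuous, because the evaluations at $x\in X$ span a dense set of functionals. It can thus be integrated there, and (15) gives $\|e_0\|_0^2\le De^{-2T}[e_0]_K^2$.

c) Since $D\ge1$, we can fix $A_0$ so large that

$$(2T/n)(1+D/p_0)\le1. \tag{16}$$

Let $\rho$ be the minimizer in (14) for $\|e_{k-1}\|_{k-1}$. It depends linearly and continuously on $e_{k-1}$. Put $\zeta=2T\chi/n$ and choose

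$$c_k=\zeta(w_k)\rho(w_k)/p(w_k), \tag{17}$$

with $c_k=0$ if $w_k\notin K^\delta$. Given the past, $e_k$ has mean $\int(1-\zeta)\rho h_w\,dw$, and its variance is at most the second moment of $c_kh_{w_k}$. Since $2\psi_k=2\psi_{k-1}+\zeta$, inequality (15) gives

$$\mathbb E\big[\|e_k\|_k^2\mid\text{past}\big]\le\int_{K'}\rho^2e^{2\psi_{k-1}}\,e^{\zeta}\big[(1-\zeta)^2+\zeta^2D/p_0\big]dw.$$

By (16), the bracket is at most $1-\zeta\le e^{-\zeta}$. The integral is thus at most $\|e_{k-1}\|_{k-1}^2$, and by induction $\mathbb E\|e_k\|_k^2\le De^{-2T}[e_0]_K^2$.

Finally, the Cauchy–Schwarz inequality gives $[v]_{K'}^2\le\operatorname{vol}(K')\,e^{2T(1-k/n)}\|v\|_k^2$. We have $\operatorname{vol}(K')\le1/p_0$, and $D/p_0\le n$ by (16). This proves (13). ∎

### B. A Necessary and Sufficient Condition on the Rate

*Theorem II.1:* Let the Gaussian nodes be boundedly sampled, and let $q=1/(d+2)$.

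a) For every nonzero $f\in L^2(X)$ and every incremental rule, with probability one,

$$\sum_{n\ge1}n^{-1-q}\log^+\frac1{\varepsilon_n}<\infty,\qquad\text{where }\ \varepsilon_n=\sum_{k\ge n}\|e_k\|\in[0,\infty]. \tag{18}$$

b) Suppose also that the density is bounded below by a positive constant on a nonempty open set $U$. Let $\phi\ge0$ be nondecreasing and satisfy (4). Then for every $f\in\mathcal M(U)$ there is an incremental rule with

$$\mathbb E\sum_{n\ge1}e^{2\phi(n)}\|e_n\|_\infty^2<\infty. \tag{19}$$

In particular, $\|e_n\|_\infty=o(e^{-\phi(n)})$ with probability one.

*Proof:* a) We follow the outer edge of the weights in the coordinate $s$ and show that faster convergence forces it to move farther.

a.1) If $\sum\|e_k\|=\infty$, all terms of (18) vanish. So consider the event $\sum\|e_k\|<\infty$. Since $|c_k|\|h_{w_k}\|\le\|e_{k-1}\|+\|e_k\|$ and $\|h_w\|\ge c$ on the cube, we have $\tau_n\le C\varepsilon_n$ and $f=\sum c_kh_{w_k}$. Unless this event is empty, $f$ has a unique entire extension, and Lemma II.2 applies.

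As $f\ne0$, some $c_k$ is nonzero, and almost surely $s_k\ne0$. Reflecting the first coordinate reverses the signs of all $s_k$. By a countable union, it therefore suffices to fix $s_*>0$ and consider outcomes in which some node has $c_k\ne0$ and $s_k\ge2s_*$.

Fix an integer $A\ge7/s_*$ as in Lemma II.2. For each integer $T$, apply that lemma to all integers $L\in[AT,T^2]$ and all $\sigma\in L^{-1}\mathbf Z\cap[s_*+\delta,B]$. There are $O(T^4)$ such pairs. By the Borel–Cantelli lemma, almost surely (8) holds for all of them once $T$ is large. Fix such an outcome. The rest of the argument is deterministic.

a.2) Define

$$M(\sigma)=\sum_{j:\,s_j>\sigma}|c_j|,\qquad S(T)=\min\{\sigma:M(\sigma)\le e^{-T}\},$$

$$N(T)=\min\{n\ge1:\tau_n\le e^{-T}\},\qquad L(T)=A\max\{T,\lceil N(24T)^q\rceil\}.$$

The function $M$ is nonincreasing and right continuous. For large $T$, $S(T)$ is well defined and lies in $[2s_*,B]$. The functions $S$, $N$, and $L$ are nondecreasing.

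Call an integer $T$ *good* if $L(T)\le T^2$. Let $T$ be large and good, put $L=L(T)$, and choose $\sigma\in L^{-1}\mathbf Z$ with $S(T)-1/L\le\sigma<S(T)$. Then $\sigma-\delta\ge2s_*-7/A\ge s_*$, so (8) holds. Its value of $n$ satisfies $N(24T)\le n\le e^T$, and hence $\tau_n\le e^{-24T}$.

Sum (8) over the indices $k$ to which it applies. Adding the nodes with $k>n$ or $s_k>\sigma+\delta$, we find

$$e^{-T}<M(\sigma)\le\tau_n+Z+e^{2T}\big[(1+\tau_0)e^{-6T}+Z\big].$$

For large $T$, this implies

$$Z\ge\tfrac14e^{-3T}. \tag{20}$$

a.3) Suppose that $S(4m)\le S(T)+m/L$ for every integer $m\ge5T$. Then $M(S(T)+m/L)\le e^{-4m}$ for these $m$. Every $s_j>\sigma+\delta$ lies in an interval $(S(T)+m/L,\ S(T)+(m+1)/L]$ with $m\ge5T$, and there $L(s_j-\sigma)\le m+2$. Hence

$$Z\le\sum_{m\ge5T}e^{3(m+2)-4m}\le Ce^{-5T},$$

which contradicts (20) for large $T$. So for every large good $T$ there is an integer $T'=4m>T$ with

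$$S(T')-S(T)>\frac{T'}{4L(T)}\ge\frac14\sum_{T\le i<T'}\frac1{L(i)}. \tag{21}$$

a.4) Start at a large good integer $T$, form $[T,T')$, and repeat from the first good integer that is at least $T'$. These disjoint intervals cover all large good integers. Since $S$ is nondecreasing and bounded, (21) shows that $\sum1/L(i)$ converges over the good integers. For the other integers, $1/L(i)<i^{-2}$. Thus $\sum_T1/L(T)<\infty$.

The terms of this series are nonincreasing, so $T/L(T)\to0$. Therefore $L(T)\le2A\,N(24T)^q$ for large $T$, and $\int_0^\infty N(T)^{-q}dT<\infty$. Finally,

$$\sum_nn^{-1-q}\log^+\frac1{\tau_n}=\int_0^\infty\sum_{n\ge N(T)}n^{-1-q}\,dT\le C\int_0^\infty N(T)^{-q}\,dT<\infty.$$

Since $\tau_n\le C\varepsilon_n$, this proves (18).

b) Choose a compact $K\subset\mathcal O$ with $[f]_K<\infty$, and put

$$T_j=\phi(2^{j+2})+2j,\qquad\delta_j=A_0T_j2^{-jq}. \tag{22}$$

Since $\phi$ is nondecreasing, (4) implies $\sum\delta_j<\infty$. Choose $j_0\ge1$ so that

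$$\sum_{j\ge j_0}2\delta_j<\min\{1,\operatorname{dist}(K,\mathcal O^c)\}. \tag{23}$$

Set $K_{j_0}=K$ and $K_{j+1}=K_j^{2\delta_j}$. All these sets lie in $\mathcal O$. Give the first $2^{j_0}$ nodes zero weight. For $j\ge j_0$, apply Lemma II.4 with $K_j$ and $T_j$ to the nodes $2^j<n\le2^{j+1}$, conditionally on the earlier nodes.

The numbers $W_j=\mathbb E[e_{2^j}]_{K_j}^2$ satisfy $W_{j+1}\le2^je^{-2T_j}W_j\le W_j$. Hence $W_{j+1}\le2^je^{-2T_j}[f]_K^2$. For $2^{j+1}<n\le2^{j+2}$, inequality (13) gives

$$\mathbb E\|e_n\|_\infty^2\le C2^{j+1}W_{j+1}\le C4^je^{-4j}e^{-2\phi(n)}.$$

There are $2^{j+1}$ such $n$, and $\sum_j8^je^{-4j}<\infty$. This proves (19). ∎

*Corollary II.1:* Let the Gaussian nodes be boundedly sampled, and let $\phi\ge0$ be nondecreasing with $\phi(n)\ge2\log n$ for large $n$. If (4) fails, then

$$\Pr\big(\|e_n\|=O(e^{-\phi(n)})\big)=0$$

for every nonzero target and every incremental rule. If (4) holds and $U$ is as in Theorem II.1b), then for every $f\in\mathcal M(U)$ some incremental rule makes this probability one.

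*Proof:* For $k\ge n$ and $n$ large, $e^{-\phi(k)}\le e^{-\phi(n)/4}k^{-3/2}$. On the event in question, therefore, $\varepsilon_n=O(e^{-\phi(n)/4})$, and (18) implies (4). The second statement is Theorem II.1b). ∎

*Remark 2:* The lower bound uses only that the conditional density of $w_n$, given the past, is at most a fixed multiple of $p$. It remains valid if each node is selected in any manner from a fixed number of fresh candidates, as in [4].

*Remark 3:* A restriction on the target in part b) is unavoidable. By step a.1), a target whose errors are summable with positive probability is a mixture of the $h_w$ over the closed support of $p$. For uniform sampling from a box, $\mathcal M(U)$ asks in addition only that the mixing measure stay away from the boundary.

## III. Proposed Incremental Algorithm With Random Gaussian Nodes

The proof of Theorem II.1b) gives the following procedure.

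**Algorithm 1**

The inputs are a target $f$, a compact $K\subset\mathcal O$ with $[f]_K<\infty$, the density $p$, and a nondecreasing $\phi\ge0$ satisfying (4).

Step 1) **Initialization:** Define $T_j$, $\delta_j$, and $j_0$ by (22) and (23). Give the first $2^{j_0}$ nodes zero weight, and set the residual to $f$.

Step 2) **Learning step:** For $j=j_0,j_0+1,\dots$, form the norms (14) from $K$, $T_j$, $\delta_j$, and $n=2^j$. For $k=1,\dots,2^j$:

a) draw $(a,\gamma)$ and put $w=(2\gamma a,-\gamma)$;

b) find the minimizer $\rho$ in (14) for the current residual, with index $k-1$;

c) compute $c$ from (17) and freeze the output weight $\beta=c\exp(\gamma|a|^2)$;

d) subtract $c\,h_w$ from the residual.

At the end of the block, replace $K$ by $K^{2\delta_j}$.

*Remark 4:* As in (3), the new weight is linear in the residual, and no node is tuned. The algorithm needs the set $K$ but not the mixing measure of $f$. Unlike (3), it may increase the $L^2$ error at an individual step.

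## IV. Comparison With Other Incremental Networks

### A. Comparison With the I-ELM Weights

The following bound rests on a mechanism used in [7]: the first node becomes part of the target for all later nodes.

*Proposition IV.1:* For boundedly sampled Gaussian nodes and any nonzero $f\ge0$ in $L^2(X)$, rule (3) gives $\sum_n\mathbb E\|e_n\|^2=\infty$.

*Proof:* Let $\hat g=g_1/\|g_1\|$, and let $\mathcal A_n(v)$ be the mean square error after $n$ steps for the target $v$. This is a nonnegative quadratic form, nonincreasing in $n$, and $\mathcal A_{n+1}(f)=\mathbb E\,\mathcal A_n(f-\langle f,\hat g\rangle\hat g)$. Hence

$$\mathbb E\big[\langle f,\hat g\rangle^2\mathcal A_n(\hat g)\big]\le2\mathcal A_n(f)+2\mathcal A_{n+1}(f)\le4\mathcal A_n(f).$$

Here $\langle f,\hat g\rangle\ge c>0$. Distinct Gaussians are linearly independent, so $\hat\Sigma=\mathbb E\,\hat g\otimes\hat g$ has infinitely many positive eigenvalues $\lambda_i$. Jensen's inequality gives $\mathcal A_n(v)\ge\|(I-\hat\Sigma)^nv\|^2$, and thus

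$$\sum_{n\ge0}\mathbb E\,\mathcal A_n(\hat g)\ge\sum_i\sum_{n\ge0}\lambda_i(1-\lambda_i)^{2n}=\sum_i\frac1{2-\lambda_i}=\infty.\qquad∎$$

For example, let the target be a single Gaussian with parameters in $U$. The root mean square error of I-ELM is not $O(n^{-1/2-\epsilon})$ for any $\epsilon>0$. On the same nodes, Algorithm 1 attains $O(\exp(-n^q/\log^2n))$.

### B. Comparison With Additive Nodes

*Theorem IV.1:* Let $g:\mathbf R\to\mathbf R$ be nonconstant and extend to a bounded holomorphic function on a strip about the real axis, as the sigmoid and the sine do. Write $g_w(x)=g(a\cdot x+b)$, where now $w=(a,b)$ has a density with bounded support.

a) If $d\ge2$, then $\sum_n\|e_n\|=\infty$ with probability one, for every nonzero $f\in L^2(X)$ and every incremental rule.

b) Let $w$ be uniform on a box, and let $f=\int g_w\,d\mu(w)$ for a finite signed measure $\mu$ on that box. For every $\alpha<1$, some incremental rule gives $\mathbb E\|e_n\|^2=O(n^{-2\alpha})$.

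*Proof:* a) We first show that $\|g_w\|\ge c|a|^m$ on the support, for some integer $m$. By analyticity and compactness, there is $m$ with $\sum_{j\le m}|g^{(j)}|\ge c$ on the range of $a\cdot x+b$. On a ball in $X$, the Taylor polynomial of $g_w$ of degree $m$ then has norm at least $c|a|^m$ for $|a|\le1$, and the remainder is $O(|a|^{m+1})$. This proves the claim for small $|a|$. For the remaining $a$, it follows from continuity and $g_w\ne0$.

Suppose that $\sum\|e_n\|<\infty$ with positive probability. Then with positive probability two independent runs both have summable errors, and all their input weights are nonzero and pairwise nonparallel. Subtracting the two expansions of $f$ and relabeling gives

$$\sum_kc_k\,g(a_k\cdot x+b_k)=0\ \text{ in }L^2(X),\qquad\sum_k|c_k||a_k|^m<\infty,\qquad c_1\ne0.$$

Differentiate $m$ times in the direction $a_1$, in the sense of distributions. The function

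$$\Phi(x)=\sum_kc_k(a_k\cdot a_1)^m\,g^{(m)}(a_k\cdot x+b_k)$$

vanishes in the interior of $X$. Its series converges uniformly on a complex tube about $\mathbf R^d$, so $\Phi=0$ on $\mathbf R^d$.

Choose $v\perp a_1$ with $a_k\cdot v\ne0$ for all $k\ge2$. Average $\Phi(x+yv)-\Phi(yv)$ over $y\in[0,R]$ and let $R\to\infty$. Each term with $k\ge2$ is the difference between a bounded function of $y$ and a translate of it, so its average tends to zero. Dominated convergence leaves $g^{(m)}(a_1\cdot x+b_1)=g^{(m)}(b_1)$ for all $x$. Then $g$ is a bounded polynomial and hence constant, a contradiction.

b) We may assume $\alpha>1/2$. The rule will be stochastic gradient descent in a different inner product, and its analysis is of the kind given in [7], [8].

b.1) Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma=\mathbb E\,g_w\otimes g_w$, with orthonormal eigenfunctions $v_i$. Their closed span contains $f$ and every $g_w$ with $w$ in the box. The functions $F_i(w)=\langle g_w,v_i\rangle$ are orthogonal, $\mathbb EF_i^2=\lambda_i$, and their derivatives of each order are bounded uniformly in $i$.

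On a box, the interpolation inequality $\sup|F|\le C\|F\|_{L^2}^{1-\epsilon}\|F\|_{C^l}^{\epsilon}$ holds for any $\epsilon\in(0,1)$ and sufficiently large $l$ [17]. Thus $\sup F_i^2\le C_\epsilon\lambda_i^{1-\epsilon}$. Piecewise polynomial approximation of the smooth map $w\mapsto g_w$ shows that $\lambda_i$ decreases faster than every power of $i$. Therefore

$$\sum_i\lambda_i^{-\alpha}\langle g_w,v_i\rangle^2\le C\quad\text{uniformly on the box}. \tag{24}$$

By Minkowski's inequality, the same sum is finite for $f$.

b.2) For $0<\eta\le\min\{1,\lambda_1^{-1/2}\}$, choose

$$\beta_n=\eta\sum_i\lambda_i^{-1/2}\langle e_{n-1},v_i\rangle F_i(w_n).$$

The series converges by (24). Given the past, $\beta_n^2$ has mean $\eta^2\|e_{n-1}\|^2$, and $\beta_ng_n$ has mean $\eta\Sigma^{1/2}e_{n-1}$. Put $J=I-\eta\Sigma^{1/2}$ and $r_k=(1+\eta k)^{-2\alpha}$. By (24), $\|J^kg_w\|^2$ and $\|J^kf\|^2$ are at most $C_2r_k$, with $C_2$ independent of $\eta$.

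The vectors $e_k-Je_{k-1}$ are martingale differences, so

$$\mathbb E\|e_n\|^2\le C_2r_n+C_2\eta^2\sum_{k=1}^nr_{n-k}\,\mathbb E\|e_{k-1}\|^2.$$

Since $2\alpha>1$, splitting at the midpoint gives $\sum_{k=1}^nr_{n-k}r_{k-1}\le C_3r_n/\eta$, with $C_3=C_3(\alpha)$. If $C_2C_3\eta\le1/2$, induction yields $\mathbb E\|e_n\|^2\le2C_2r_n$. ∎

*Remark 5:* Part a) also holds, in every dimension, for Gaussian nodes with one fixed impact factor and centers drawn from a density with bounded support. Two runs with summable errors would give $\sum c_ke^{u_k\cdot x}=0$, with distinct bounded $u_k$ and $0<\sum|c_k|<\infty$. Continuing to imaginary $x$ contradicts the uniqueness of Fourier transforms of measures. The random impact factor is thus essential in Theorem II.1b).

## V. Discussion and Conclusion

Additive and RBF nodes play parallel roles in the universal approximation theorem of [1], but they permit very different speeds once the output weights are frozen. For sigmoid and sine nodes sampled uniformly from a box in dimension $d\ge2$, the limiting exponent of the root mean square error is one. For Gaussian nodes with centers and impact factors sampled in the same way, the limit is a stretched exponential with exponent $1/(d+2)$. Among monotone rates at least as fast as $n^{-2}$, condition (4) locates this limit exactly. Both lower bounds hold almost surely, for every nonzero target, and for rules with complete knowledge of that target.

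These are results on approximation. Algorithm 1 uses the exact residual and solves an infinite-dimensional minimum-norm problem at each step, and we make no claim about its numerical stability or its behavior on noisy samples. The lower bounds use the boundedness of the parameters. The corresponding criteria for unbounded sampling distributions and for other radial activations are left open.
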